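# Minimax Rates for Mixed-Norm Regularized Metric Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

For convex Lipschitz losses and an approximation error of order $\lambda^\alpha$, Lei, Lin and Tang proved the learning rate $(G^2/n)^{\alpha/(\alpha+1)}$ for metric learning with a mixed $(p,q)$-norm regularizer. Their $G$ is a product of two diameters of the input domain, times $\sqrt{\log d}$ in the group-sparse case. We replace $G$ by an explicit Lorentz-type quantity, which is never larger in order and can be polynomially smaller in the dimension $d$. For an absolute loss with unrestricted real labels, no estimator improves the resulting rate on any compact domain, assumed invariant under sign changes in the group-sparse case. We also find all $(p,q)$ for which, at $\alpha=1$, the largest squared distance produced by a unit-norm metric controls the rate uniformly over dimensions, domains and losses.

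## 1 Introduction

Metric learning is a basic instance of pairwise learning. From $n$ labeled examples in $\mathbb R^d$, one learns a positive semi-definite matrix $\mathbf w$ so that $(x-\tilde x)^\top\mathbf w(x-\tilde x)$ reflects the dissimilarity of the labels. Mixed norms are common regularizers, since the $(2,1)$-norm and its relatives encourage whole columns of $\mathbf w$ to vanish.

Lei *et al.* [2018] developed a general bound for regularized pairwise learning and applied it to these regularizers. Let $X_s$ be the $\ell_s$-diameter of the input domain and $p^*$ the conjugate exponent of $p$. For $p,q\in(1,2]$ their rate is $(X_{p^*}^2X_{q^*}^2/n)^{\alpha/(\alpha+1)}$, and their surrogate for the $(p,1)$-norm pays a further factor $\log d$ inside the parentheses. This leaves three questions. Is the product of diameters the right quantity? Is the logarithm needed? Is strong convexity, on which their proof rests, the true limit for dimension-free rates?

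In this paper, we answer all three questions negatively. The product $X_{p^*}X_{q^*}$ ignores the symmetry of $\mathbf w$, through which a penalty on columns also controls rows. We show that the same estimator attains a rate in which the product is replaced by a quantity $\Gamma$, computed from the sorted coordinates of the differences $x-\tilde x$. For the $(2,1)$-norm on the unit $\ell_4$-ball, this divides the sufficient sample size by $\sqrt d\log d$.

We then show that the improvement stops there. For an absolute loss with unrestricted real labels, we prove a lower bound that matches in the sample size, the confidence level and both parameters of the approximation error. It holds on each compact domain separately, provided the domain is sign-invariant in the group-sparse case. Finally, dimension-free rates persist for $p>2$ as long as $1/p+1/q>1$ and $q>1$, although strong convexity fails there. We construct examples showing that this boundary is exact for the class of convex Lipschitz losses.

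## 2 Related Work

We group earlier results by their approach.

Stability gives bounds for strongly convex objectives [Jin *et al.*, 2009; Lei *et al.*, 2020]. The localization argument of Lei *et al.* [2018] uses the strong convexity of matrix norms established by Kakade *et al.* [2012].

Rademacher averages apply to general norms. For the $(2,1)$-norm, Cao *et al.* [2016] and Kar *et al.* [2013] obtained the order $X_2X_\infty\sqrt{(\log d)/n}$. Cao *et al.* also observed that the Frobenius bound $X_2^2/\sqrt n$ covers the $(2,1)$-norm and the trace norm. These are the best earlier estimates for the $(2,1)$-norm that we know.

Lower bounds were given by Verma and Branson [2015] in terms of the ambient dimension, and by Jain *et al.* [2017] for low-rank metrics learned from triplets. Neither determines the rate for a mixed norm on a prescribed domain.

Our use of symmetry comes from harmonic analysis. The $4/3$ inequality of Littlewood [1930] rests on an estimate that gives $\|\mathbf w\|_{(4/3,4/3)}\le\|\mathbf w\|_{(2,1)}$ for symmetric $\mathbf w$, which already explains the role of $\ell_4$. Blei and Fournier [1989] refined it to Lorentz norms. Inequality (7) below follows the description of Littlewood tensors through square submatrices due to Varopoulos [1974].

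## 3 Problem Setup and Main Results

### 3.1 Regularized Metric Learning

Let $\mathcal X\subset\mathbb R^d$ be compact with at least two points. Let $z_i=(x_i,y_i)$, $i\le n$, be drawn independently from a distribution $\rho$ on $\mathcal X\times\mathcal Y$, where $\mathcal Y\subset\mathbb R$ and $n\ge2$. Write $h_{\mathbf w}(x,\tilde x)=(x-\tilde x)^\top\mathbf w(x-\tilde x)$.

A loss $V(h,z,\tilde z)=\ell(\tau(y,\tilde y),h(x,\tilde x))$ is *admissible* if $\tau$ is symmetric and $\ell\ge0$ is convex and $1$-Lipschitz in its second argument. Let $\mathcal E(h)=\mathbb E V(h,z,\tilde z)$ and $\mathcal E(\mathbf w)=\mathcal E(h_{\mathbf w})$, and let $\mathcal E^*$ be the infimum of $\mathcal E$ over measurable $h$. We assume $\mathcal E(0)<\infty$. The estimator is any

$$\mathbf w_{\mathbf z,\lambda}\in\arg\min_{\mathbf w\succeq0}\ \mathcal E_{\mathbf z}(\mathbf w)+\lambda\|\mathbf w\|^2,\qquad \mathcal E_{\mathbf z}(\mathbf w)=\frac1{n(n-1)}\sum_{i\ne j}V(h_{\mathbf w},z_i,z_j).\tag{1}$$

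The mixed norm $\|\mathbf w\|_{(p,q)}$ is the $\ell_q$-norm of the vector of $\ell_p$-norms of the columns. The Schatten norm $\|\mathbf w\|_{S(p)}$ is the $\ell_p$-norm of the singular values.

**Example 1** (Hinge loss). Here $\mathcal Y=\{\pm1\}$ and $V=(1-y\tilde y(1-h))_+$.

**Example 2** (Absolute loss). Here $\mathcal Y=\mathbb R$ and $V=\big||y-\tilde y|-h\big|$.

**Example 3** (Masked loss). Here $\mathcal Y=\mathbb R$ and $V=\big||y+\tilde y|-h\big|\,\mathbb 1[y\tilde y<0]$. To see that it is admissible, take $\tau=|y+\tilde y|$ if $y\tilde y<0$, $\tau=-1$ otherwise, and $\ell(a,b)=|a-b|\mathbb 1[a\ge0]$.

The approximation error is $D(\lambda)=\min_{\mathbf w\succeq0}\{\mathcal E(\mathbf w)-\mathcal E^*+\lambda\|\mathbf w\|^2\}$, attained at some $\mathbf w_\lambda$. We use the assumption of Lei *et al.* [2018].

**Assumption 1.** For given $\alpha\in(0,1]$ and $c_\alpha>0$, we have $D(\lambda)\le c_\alpha\lambda^\alpha$ for all $\lambda>0$.

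The *minimax risk* $\mathfrak M_{n,\delta}$ is the infimum of those $\varepsilon$ for which some estimator $\hat h$ satisfies $\Pr[\mathcal E(\hat h)-\mathcal E^*>\varepsilon]\le\delta$ for every $\rho$ obeying Assumption 1. The estimator may output any function on pairs.

### 3.2 Main Results

For a finite sequence $u$, let $u_k^\downarrow$ be its $k$-th largest entry in absolute value, and zero if $k$ exceeds its length. Given $p,q\in[1,\infty]$, define $r$ and the *profile* $a(u)$ of $u\in\mathbb R^d$ by

$$\frac2r=\frac1{p^*}+\frac1{q^*},\qquad a_t(u)=\big(2^{t/r}u^\downarrow_{2^t}\big)^2,\quad t=0,\dots,\lfloor\log_2d\rfloor.$$

Set $\Delta(u)=\|a(u)\|_{q^*}$ if $p\ne q$, and $\Delta(u)=\|u\|_r^2$ if $p=q$. For $p\neq q$ this is a dyadic form of the squared Lorentz norm $\ell_{r,2q^*}$. Let

$$\mathcal R=\{(p,q):\ p>1,\ 1<q\le2,\ 1/p+1/q>1\}\cup\{(2,2)\}.$$

**Definition 1** (Covered norms). The following norms are *covered*, with the indicated functional $\Gamma$.

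* **(N1)** The $(p,q)$-norm with $(p,q)\in\mathcal R$. Here $\Gamma(u)=\Delta(u)$.
* **(N2)** The $(p,1)$-norm with $1<p<\infty$ and, for $d\ge8$, its surrogate, the $(p,\tilde d)$-norm with $\tilde d=\frac{\log d}{\log d-1}$. For both, $a$ and $\Delta$ are defined with $q=1$, and
$$\Gamma(u)=\max_{N\ge1}\ a(u)^\downarrow_N\sqrt{\log(eN)}.$$
* **(N3)** The $S(p)$-norm with $1\le p\le2$. Here we set $\Gamma(u)=\Delta(u)=\|u\|_2^2$.

For $d\ge8$, these include all four families in Corollary 3 of Lei *et al.* [2018]. Without an argument, $\Gamma$ and $\Delta$ denote the maxima of $\Gamma(x-\tilde x)$ and $\Delta(x-\tilde x)$ over $x,\tilde x\in\mathcal X$. By Lemma 6 below, $\Delta$ is comparable to the largest value of $h_{\mathbf w}$ with $\mathbf w\succeq0$ and $\|\mathbf w\|\le1$. Put

$$\Lambda=\frac{\Gamma^2+\Delta^2\log(1/\delta)}n.$$

The constants $C$, and those in $\lesssim$ and $\asymp$, depend only on $(p,q)$. They depend only on $p$ in (N2) and are absolute in (N3).

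**Theorem 1** (Upper bound). *Let the norm be covered and the loss admissible. For $\lambda>0$ and $0<\delta<1$, with probability at least $1-\delta$,*

$$\mathcal E(\mathbf w_{\mathbf z,\lambda})-\mathcal E^*+\lambda\|\mathbf w_{\mathbf z,\lambda}\|^2\le2D(\lambda)+C\Lambda/\lambda.\tag{2}$$

*Under Assumption 1, the choice $\lambda=(\Lambda/c_\alpha)^{1/(\alpha+1)}$ makes the right-hand side at most $Cc_\alpha^{1/(\alpha+1)}\Lambda^{\alpha/(\alpha+1)}$.*

Call $\mathcal X$ *sign-invariant* if it is closed under changing the signs of coordinates.

**Theorem 2** (Main theorem). *Let the norm be covered, and in case (N2) let $\mathcal X$ be sign-invariant. Let $0<\delta\le1/8$ and $n\ge\log(\delta^{-1}\log_2(4d))$. For the absolute loss and all $\alpha\in(0,1]$, $c_\alpha>0$,*

$$\mathfrak M_{n,\delta}\asymp c_\alpha^{\frac1{\alpha+1}}\Big(\frac{\Gamma^2+\Delta^2\log(1/\delta)}n\Big)^{\frac\alpha{\alpha+1}}.\tag{3}$$

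*For the hinge loss, (3) holds with $\alpha=1$ and some value of $c_1$ depending only on $\mathcal X$, the norm and $\delta$.*

**Theorem 3** (Exact range). *Consider the $(p,q)$-norm with $p,q\in[1,\infty]$, and let $\alpha=c_\alpha=1$. There is a constant $C$ such that $\mathfrak M_{n,1/8}\le C\Delta/\sqrt n$ for all $d$, $\mathcal X$, $n$ and admissible losses if and only if $(p,q)\in\mathcal R$. Outside $\mathcal R$, the bound fails for the masked loss.*

**Remark 1.** Neither Theorem 1 nor Theorem 2 of Lei *et al.* [2018] restricts the size of the labels, and (3) is the best bound available at that generality. For $\alpha<1$ our hard distributions have labels that grow with $n$. We do not claim that the exponent is optimal for the hinge loss when $\alpha<1$.

**Remark 2.** For $p,q\in(1,2]$, the rate in Theorem 1 also follows from the general theorem of Lei *et al.* [2018], once the dual norm is taken over symmetric matrices and evaluated by Lemma 6. That route is closed for $q=1$ or $p>2$, where the regularizer is not strongly convex, and it costs $\log d$ for $q=\tilde d$.

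## 4 Applications

We now compare $\Gamma$ with the quantities in earlier bounds.

### 4.1 General Mixed Norms

**Corollary 4.** *In cases (N1) and (N2), reading $q=1$ in the latter, every domain satisfies $\Gamma\lesssim X_{p^*}X_{q^*}$. On the unit $\ell_r$-ball, $\Gamma^2\asymp1$, whereas $X_{p^*}^2X_{q^*}^2\asymp d^{|1/p-1/q|}$.*

*Proof.* The case $p=q$ is immediate. Otherwise put $\kappa=1/q^*-1/p^*\ne0$. Since $u_k^\downarrow\le k^{-1/s}\|u\|_s$ for every $s$,
$$a_t(u)\le\min\{2^{\kappa t}\|u\|_{p^*}^2,\ 2^{-\kappa t}\|u\|_{q^*}^2\}.$$
Summing two geometric series gives $\Gamma(u)\le\|a(u)\|_1\lesssim\|u\|_{p^*}\|u\|_{q^*}$.

Next, $\sum_ta_t(u)^{r/2}\le2\|u\|_r^r$. This gives $\Gamma(u)\lesssim\|u\|_r^2$, because $r/2\le q^*$ in (N1) and $a(u)^\downarrow_N\lesssim N^{-2/r}\|u\|_r^2$ in (N2). A coordinate vector shows $\Gamma\ge1$. Finally, the unit $\ell_r$-ball has $X_s=2d^{(1/s-1/r)_+}$. □

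### 4.2 Group-Sparse Metric Learning

**Corollary 5.** *Consider the $(2,1)$-norm or its surrogate on $\mathcal X=\{x:|x_k|\le k^{-\beta}\text{ for all }k\le d\}$, where $0\le\beta<1/2$ and $d\ge8$. The order of $\Gamma^2$ is given in Table 1, with constants depending on $\beta$.*

| | $0\le\beta<\frac14$ | $\beta=\frac14$ | $\frac14<\beta<\frac12$ |
|---|---|---|---|
| $\Gamma^2$ (this paper) | $d^{1-4\beta}$ | $\log\log d$ | $1$ |
| $X_2^2X_\infty^2\log d$ [Lei *et al.*, 2018] | $d^{1-2\beta}\log d$ | $\sqrt d\log d$ | $d^{1-2\beta}\log d$ |

Table 1: The numerator in the rate $(\,\cdot\,/n)^{\alpha/(\alpha+1)}$ at fixed confidence.

*Proof.* The maximum is attained at $u_k=2k^{-\beta}$, whose profile is $a_t=4\cdot2^{t(1/2-2\beta)}$. This is geometric for $\beta\ne1/4$. For $\beta=1/4$ it has $\lfloor\log_2d\rfloor+1$ equal entries. □

**Remark 3** (Comparison with the state of the art). By Corollary 4, the logarithm in bound (7b) of Lei *et al.* [2018] can always be deleted. Both (7b) and, for $p\ne q$, (7a) can lose a power of $d$. Table 1 shows that the loss is polynomial for all power-law feature scales with $0<\beta<1/2$. The same comparison applies to the Rademacher estimates of Cao *et al.* [2016] and Kar *et al.* [2013]. Case (N3) removes the logarithm from (7d) as well, using only the observation of Cao *et al.* recalled in Section 2.

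## 5 Proof of the Main Theorems

The upper bound treats each dyadic scale of coordinates separately. Symmetry lets us charge each entry of $\mathbf w$ to whichever of its two columns is more convenient. The lower bound hides the relevant direction in one of these scales.

Write $\|A\|_\circ=\sup\{\langle\mathbf w,A\rangle:\mathbf w=\mathbf w^\top,\|\mathbf w\|\le1\}$, and let $\sigma_i$ be independent random signs. Since $\|\cdot\|_{(p,\tilde d)}\le\|\cdot\|_{(p,1)}\le e\|\cdot\|_{(p,\tilde d)}$, all estimates and constructions for the $(p,1)$-norm carry over to its surrogate.

For $p\ne q$, fix a small $\theta>0$ depending on $(p,q)$, and define the smoothed profile
$$b_t(u)=\Big(\sum_j2^{-\theta|t-j|}\sqrt{a_j(u)}\Big)^2.$$
Jensen's inequality gives
$$b_t\lesssim\sum_j2^{-\theta|t-j|}a_j,\qquad b_t^2\lesssim\sum_j2^{-\theta|t-j|}a_j^2.\tag{4}$$
In particular, $\|b(u)\|_{q^*}\lesssim\Delta(u)$.

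The entries $u_k^\downarrow$ with $2^j\le k<2^{j+1}$ have $\ell_s$-norm at most $2^{j(1/s-1/r)}\sqrt{a_j}$. Summing over $j$ gives, whenever $\theta\le|1/s-1/r|$,
$$\begin{aligned}\|(u_k^\downarrow)_{k<2^{t+1}}\|_s&\le2^{t(1/s-1/r)}\sqrt{b_t}&&\text{if }s<r,\\ \|(u_k^\downarrow)_{k\ge2^t}\|_s&\le2^{t(1/s-1/r)}\sqrt{b_t}&&\text{if }s>r.\end{aligned}\tag{5}$$
We use at most three values of $s$, all determined by $(p,q)$, and take $\theta$ small enough for each.

**Lemma 6.** *For every mixed norm with $p,q\in[1,\infty]$, and in case (N3), we have $\|uu^\top\|_\circ\lesssim\Delta(u)$. Conversely, some $\mathbf w\succeq0$ with $\|\mathbf w\|\le1$ satisfies $u^\top\mathbf wu\ge\Delta(u)/4$.*

*Proof.* For $p=q$ and in case (N3), the upper bound is Hölder's inequality, and a rank-one positive semi-definite matrix attains it. Let $p\ne q$. After a signed permutation of coordinates, we may assume $u_k=u_k^\downarrow$.

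For the lower bound, let $J_0=\{1\}$ and $J_t=\{2^{t-1}+1,\dots,2^t\}$, and put $E_t=|J_t|^{-1/p-1/q}\mathbf 1_{J_t}\mathbf 1_{J_t}^\top$. Then
$$u^\top E_tu\ge|J_t|^{2/r}u_{2^t}^2\ge a_t/4,\qquad\Big\|\sum_tg_tE_t\Big\|_{(p,q)}=\|g\|_q.\tag{6}$$
Maximizing over $g\ge0$ with $\|g\|_q=1$ proves the claim.

For the upper bound, suppose first that $p<q$, so that $p^*>r$. Define $B(u)$ by $B_{jj}=u_j^2$, $B_{kj}=2u_ku_j$ for $k>j$, and $B_{kj}=0$ for $k<j$. Then $u^\top\mathbf wu=\langle\mathbf w,B(u)\rangle$ for symmetric $\mathbf w$. By (5), each column with $2^t\le j<2^{t+1}$ has $\ell_{p^*}$-norm at most
$$2\cdot2^{-t/r}\sqrt{a_t}\cdot2^{t(1/p^*-1/r)}\sqrt{b_t}\le2\cdot2^{-t/q^*}b_t.$$
Hence $\|uu^\top\|_\circ\le\|B(u)\|_{(p^*,q^*)}\le2\|b\|_{q^*}\lesssim\Delta(u)$.

Now suppose $q<p$, so that $p^*<r$. We claim that every symmetric $A$ satisfies
$$\|A\|_\circ\le4\|(Z_t(A))_t\|_{q^*},\qquad Z_t(A):=2^{t(1/p-1/q)}\max_{|S|<2^{t+1}}\|A_{S\times S}\|_{(p^*,p^*)}.\tag{7}$$
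Given a symmetric $\mathbf w$, relabel the coordinates so that the $\ell_p$-norms $c_j$ of its columns are nonincreasing. By symmetry, $|\langle\mathbf w,A\rangle|\le2\sum_j\sum_{k\le j}|\mathbf w_{kj}A_{kj}|$. By Hölder's inequality, the terms with $2^t\le j<2^{t+1}$ contribute at most $2^{t/q}c_{2^t}Z_t(A)$ to this double sum. Since $\sum_t2^tc_{2^t}^q\le2\sum_jc_j^q$, a second application of Hölder's inequality gives (7).

Finally, (5) and the identity
$$1/p-1/q+2/p^*-2/r=0\tag{8}$$
give $Z_t(uu^\top)\le b_t$. Thus $\|uu^\top\|_\circ\le4\|b\|_{q^*}\lesssim\Delta(u)$. □

**Lemma 7.** *For every covered norm and all $u_1,\dots,u_m\in\mathbb R^d$,*
$$\mathbb E\Big\|\sum_i\sigma_iu_iu_i^\top\Big\|_\circ\lesssim\Big(\sum_i\Gamma(u_i)^2\Big)^{1/2}.$$

*Proof.* Put $A=\sum_i\sigma_iu_iu_i^\top$. We proceed in three steps.

**Step 1: a moment bound and the easy cases.** For matrices $B_i$ and $2\le s,s'\le\nu<\infty$,
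$$\Big(\mathbb E\Big\|\sum_i\sigma_iB_i\Big\|_{(s,s')}^\nu\Big)^{1/\nu}\le\sqrt\nu\Big(\sum_i\|B_i\|_{(s,s')}^2\Big)^{1/2}.\tag{9}$$
To see this, move the $L_\nu$-norm inside the mixed norm by Minkowski's inequality. Apply Khintchine's inequality $\|\sum_i\sigma_ig_i\|_{L_\nu}\le\sqrt\nu\|g\|_2$ to each entry, and then the triangle inequality for the $(s/2,s'/2)$-norm.

If $p\le q$ in (N1), then $2\le q^*\le p^*<\infty$. The lemma follows from (9) with $(s,s',\nu)=(p^*,q^*,p^*)$. We take $B_i=u_iu_i^\top$ if $p=q$, and $B_i=B(u_i)$, written in the original coordinates, if $p<q$. In case (N3), $\|A\|_\circ\le\|A\|_{(2,2)}$, and (9) applies again.

**Step 2: a single scale.** In the remaining cases $q<p$ and $r>2$. Thus $s_0:=\max\{2,p^*\}<r<s_1:=2r$. Fix $t$ and write $u_i=v_{i0}+v_{i1}$, where $v_{i0}$ keeps the $2^{t+1}-1$ coordinates of $u_i$ of largest modulus. By (5), for $j,k\in\{0,1\}$,
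$$\|v_{ij}v_{ik}^\top\|_{(s_j,s_k)}\le2^{t(1/s_j+1/s_k-2/r)}b_t(u_i).$$
For any matrix $B$ and $|S|<2^{t+1}$, Hölder's inequality gives
$$\|B_{S\times S}\|_{(p^*,p^*)}\le4\cdot2^{t(2/p^*-1/s_j-1/s_k)}\|B\|_{(s_j,s_k)}.$$
Apply this and (9) to each of the four sums $\sum_i\sigma_iv_{ij}v_{ik}^\top$. The powers of $2^t$ cancel by (8), so
$$\|Z_t(A)\|_{L_\nu}\le16\sqrt{\nu Q_t}\quad\text{for }\nu\ge2r,\qquad Q_t:=\sum_ib_t(u_i)^2.\tag{10}$$

**Step 3: combining the scales.** If $q>1$, take $\nu=\max\{2r,q^*\}$. Since $q^*\ge2$, (7) and (10) give
$$\mathbb E\|A\|_\circ\lesssim\|Q\|_{q^*/2}^{1/2}\le\Big(\sum_i\|b(u_i)\|_{q^*}^2\Big)^{1/2}\lesssim\Big(\sum_i\Delta(u_i)^2\Big)^{1/2}.$$

If $q=1$, put $\Psi(g)=\max_Ng_N^\downarrow\log(eN)$. We use the standard argument for inhomogeneous sub-Gaussian maxima; see [van Handel, 2017]. For $v\ge2r$, apply Markov's inequality and (10) with $\nu=v\log(eN)$ to the scale with the $N$-th largest $Q_t$. A union bound gives
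$$\Pr\Big[\max_tZ_t(A)>16e\sqrt{v\Psi(Q)}\Big]\le\sum_{N\ge1}(eN)^{-v}\le2e^{-v}.$$
By (7), it follows that $\mathbb E\|A\|_\circ\lesssim\sqrt{\Psi(Q)}$.

Because $\sum_{k\le N}1/\log(ek)\lesssim N/\log(eN)$, the functional $\Psi$ is equivalent to the norm
$$g\mapsto\max_{I\ne\emptyset}\frac{\log(e|I|)}{|I|}\sum_{t\in I}|g_t|.\tag{11}$$
This norm is monotone and does not increase under shifts. Its triangle inequality and (4) yield $\Psi(Q)\lesssim\sum_i\Psi(a(u_i)^2)=\sum_i\Gamma(u_i)^2$. □

*Proof of Theorem 1.* For a deterministic $R>0$, let $\Phi$ be the supremum of
$$(\mathcal E-\mathcal E_{\mathbf z})(\mathbf w)-(\mathcal E-\mathcal E_{\mathbf z})(\mathbf w_\lambda)$$
over $\mathbf w\succeq0$ with $\|\mathbf w-\mathbf w_\lambda\|\le R$. The expected supremum of a family of U-statistics is at most that of the corresponding averages over $m=\lfloor n/2\rfloor$ disjoint pairs [Clémençon *et al.*, 2008, Lemma A.1]. With $u_i=x_i-x_{m+i}$, symmetrization, contraction and Lemma 7 therefore give
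$$\mathbb E\Phi\le\frac{2R}m\,\mathbb E\Big\|\sum_{i\le m}\sigma_iu_iu_i^\top\Big\|_\circ\lesssim\frac{R\,\Gamma}{\sqrt n}.$$
By Lemma 6, replacing one example changes $\Phi$ by at most $CR\Delta/n$. McDiarmid's inequality shows that, with probability at least $1-\delta$, we have $\Phi\le R\zeta$, where $\zeta=C\sqrt\Lambda>0$.

We localize by a standard convexity argument. Write $D=D(\lambda)$, take $R=2\sqrt{D/\lambda}+3\zeta/\lambda$, and work on the event above. Let $\mathbf w$ lie on the segment from $\mathbf w_\lambda$ to $\mathbf w_{\mathbf z,\lambda}$, with $\|\mathbf w-\mathbf w_\lambda\|\le R$. By convexity, its objective value in (1) is at most that of $\mathbf w_\lambda$. Hence
$$\mathcal E(\mathbf w)-\mathcal E^*+\lambda\|\mathbf w\|^2\le D+R\zeta.\tag{12}$$
Together with $\lambda\|\mathbf w_\lambda\|^2\le D$, this gives $\|\mathbf w-\mathbf w_\lambda\|^2\le(4D+2R\zeta)/\lambda<R^2$. So the segment never reaches distance $R$ from $\mathbf w_\lambda$, and (12) holds at $\mathbf w_{\mathbf z,\lambda}$. Since $R\zeta\le D+4\zeta^2/\lambda$, (2) follows. □

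We turn to the lower bounds.

**Definition 2.** For $N\ge2$ and $\gamma>0$, an *$(N,\gamma)$-family* consists of a point $x_0\in\mathcal X$, a finitely supported distribution $\mu$ on $\mathcal X\setminus\{x_0\}$, and matrices $\mathbf w_1,\dots,\mathbf w_N\succeq0$ of norm at most $1$. We require that, on the support of $\mu$,
$$h_{\mathbf w_k}(x,x_0)=f(x)+\gamma\chi_k(x),$$
where $f\ge0$, $\chi_k(x)\in\{0,1\}$, and $\mu(\chi_k\ne\chi_l)\ge1/4$ for $k\ne l$. It is a *cut family* if, in addition, $f=0$ and $h_{\mathbf w_k}(x,\tilde x)=\gamma|\chi_k(x)-\chi_k(\tilde x)|$ on that support.

**Lemma 8.** *Suppose an $(N,\gamma)$-family exists, $\delta\le1/8$ and $n\ge\log(N/\delta)$. Then*
$$\mathfrak M_{n,\delta}\ge\frac1{128}\,c_\alpha^{\frac1{\alpha+1}}\Big(\frac{\gamma^2\log(N/\delta)}n\Big)^{\frac\alpha{\alpha+1}}$$
*in each of the following cases:*

* *(i) the family is a cut family and the loss is the absolute loss;*
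* *(ii) the family is a cut family, the loss is the hinge loss, $\alpha=1$ and $c_1=4/\gamma^2$;*
* *(iii) the loss is the masked loss and $\alpha=1$.*

*Proof.* **Step 1: the distributions.** Set
$$\eta=\frac14\sqrt{\frac{\log(N/\delta)}n}\le\frac14,\qquad R=c_\alpha^{\frac1{\alpha+1}}(\eta\gamma)^{-\frac{1-\alpha}{1+\alpha}},\qquad M=R\gamma.$$
Under $\rho_k$, with probability $1/2$ we take $x=x_0$ and $\xi=0$. Otherwise we draw $x\sim\mu$ and a bit $\xi$ that equals $\chi_k(x)$ with probability $(1+\eta)/2$. In case (i) the label is $M\xi$. In case (ii), where $M=2$, it is $1-2\xi$. In case (iii) it is $-1$ at $x_0$ and $1+Rf(x)+M\xi$ elsewhere.

On a pair $(x,x_0)$ with $x\ne x_0$, the conditional risk is convex and piecewise linear in $h$. Its minimizer is $Rh_{\mathbf w_k}(x,x_0)$, and all its slopes have modulus at least $\eta$. Therefore
$$\mathcal E(h)-\mathcal E^*\ge\frac\eta4\int|h(x,x_0)-Rh_{\mathbf w_k}(x,x_0)|\,d\mu(x).\tag{13}$$

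**Step 2: Assumption 1.** The matrix $R\mathbf w_k$ also minimizes the conditional risk on all other pairs. In case (iii), those pairs have zero loss. In cases (i) and (ii), the claim is clear for $(x_0,x_0)$. For two draws from $\mu$, it holds because $|\xi-\tilde\xi|=|\chi_k(x)-\chi_k(\tilde x)|$ with conditional probability $(1+\eta^2)/2$. Thus $D(\lambda)\le\lambda R^2$, which suffices when $\alpha=1$.

In case (i), the zero matrix has conditional excess risk $0$, $\eta^2M$ or $\eta M$ on each pair. Hence
$$D(\lambda)\le\min\{\lambda R^2,\eta\gamma R\}\le\lambda^\alpha R^{1+\alpha}(\eta\gamma)^{1-\alpha}=c_\alpha\lambda^\alpha.$$

**Step 3: testing.** The Kullback–Leibler divergence between any two of the product measures $\rho_k^n$ is at most
$$\frac{n\eta}2\log\frac{1+\eta}{1-\eta}\le2n\eta^2=\frac18\log\frac N\delta=:H.$$
By the Bretagnolle–Huber and Fano inequalities [Tsybakov, 2009, Chapter 2], every test among these measures has worst-case error probability at least
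$$\max\Big\{\frac{e^{-H}}4,\ 1-\frac{H+\log2}{\log N}\Big\}.$$
If $N\le1/\delta$, the first term is at least $\delta^{1/4}/4>\delta$. Otherwise $N>8$, and the second is at least $1-\frac14-\frac13>\delta$.

Given $\hat h$, select the function $Rh_{\mathbf w_k}(\cdot,x_0)$ nearest to $\hat h(\cdot,x_0)$ in $L_1(\mu)$. These functions are $M/4$-separated. So whenever this test errs, (13) gives $\mathcal E(\hat h)-\mathcal E^*\ge\eta M/32$. Since $\eta M=c_\alpha^{1/(\alpha+1)}(\eta\gamma)^{2\alpha/(\alpha+1)}$, the lemma follows. □

*Proof of Theorem 2.* Theorem 1 gives the upper bound. By Lemma 8, it suffices to find a cut family with $N\le\log_2(4d)$ and $\gamma^2\log(N/\delta)\gtrsim\Gamma^2+\Delta^2\log(1/\delta)$.

First choose $x_0,x_1\in\mathcal X$ with $\Delta(x_1-x_0)=\Delta$. Let $\mu$ be the point mass at $x_1$, let $\mathbf w_1=0$, and take $\mathbf w_2$ from Lemma 6. This is a cut family with $N=2$ and $\gamma\ge\Delta/4$. It settles (N1) and (N3).

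In case (N2), we have $(x-\tilde x)^\downarrow_{2^t}\le x^\downarrow_{2^j}+\tilde x^\downarrow_{2^j}$ with $j=\max\{t-1,0\}$. Using the norm (11), we get $\Gamma(x-\tilde x)\lesssim\Gamma(x)+\Gamma(\tilde x)$. So some $x_0\in\mathcal X$ has $\Gamma(x_0)\gtrsim\Gamma$. By the definition of $\Gamma(x_0)$, there are $\gamma>0$ and a set $I$ of $N\le\log_2(2d)$ scales such that
$$a_t(x_0)\ge\gamma\quad(t\in I),\qquad\gamma^2\log(eN)=\Gamma(x_0)^2.$$
If $N=1$, then $\Gamma\lesssim\Delta(x_0)\le\Delta$ because $-x_0\in\mathcal X$, and the first family suffices.

Let $N\ge2$. Apply a signed permutation that makes $x_0$ nonnegative and nonincreasing, and take $J_t,E_t$ as in (6). For $\chi\in\{0,1\}^I$, let $x^\chi\in\mathcal X$ be $x_0$ with its signs reversed on each block $J_t$ with $\chi_t=1$. These points are distinct, and
$$h_{E_t}(x^\chi,x^{\chi'})=4(x_0^\top E_tx_0)\,|\chi_t-\chi'_t|,\qquad4x_0^\top E_tx_0\ge\gamma.$$
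Let $\mu$ be uniform on $\{x^\chi:\chi\ne0\}$, and put $\mathbf w_t=\gamma E_t/(4x_0^\top E_tx_0)$ for $t\in I$. This is a cut family with $\gamma^2\log(N/\delta)\gtrsim\Gamma^2$. The better of the two families gives the required bound. □

*Proof of Theorem 3.* Sufficiency follows from Theorem 1. For necessity, by Lemma 8(iii) it is enough to construct families with $\gamma^2(\log N)/\Delta^2\to\infty$.

If $q=1<p$, let $\mathcal X$ consist of all sign changes of $(k^{-1/r})_{k\le d}$. Then $\Delta\le4$. The block construction above, which is also valid for $p=\infty$, gives $\gamma=1$ and $N=\lfloor\log_2d\rfloor+1$.

In the other cases we take $\mathcal X=\{0,x_1,\dots,x_m\}$, $x_0=0$ and $\mu$ uniform on the remaining points. For at least half of all $\chi\in\{0,1\}^m$, we exhibit $\mathbf w_\chi\succeq0$ of norm at most $1$ with $x_i^\top\mathbf w_\chi x_i=f+\gamma\chi_i$, where $f\ge0$ is constant. A Hamming ball of radius $m/4$ has at most $2^me^{-m/8}$ points, so greedy selection yields a family with $N\ge e^{m/8}/2$.

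Lemma 6 implies $\Delta(u+v)\lesssim\Delta(u)+\Delta(v)$, since $\sqrt{u^\top\mathbf wu}$ is a seminorm for $\mathbf w\succeq0$. It therefore suffices to show that
$$T:=\gamma^2m/\max_i\Delta(x_i)^2\to\infty.$$
Below, $e_i$ is a coordinate vector, and we use $\Delta(e_i)=1$ and $\Delta(\mathbf 1_m)\lesssim m^{2/r}$.

**Case 1: $q>2$.** Take $x_i=e_i$ and $\mathbf w_\chi=m^{-1/q}\operatorname{diag}(\chi)$. Then $T=m^{1-2/q}$.

**Case 2: $p=1$ and $q\le2$.** Index $d=2^m$ coordinates by $\omega\in\{0,1\}^m$, and put $x_i(\omega)=(-1)^{\omega_i}$. Let $P_\chi$ be the permutation matrix of addition of $\chi$ modulo $2$. It is a symmetric involution, so $\mathbf w_\chi=d^{-1/q}(\mathrm{Id}-P_\chi)/2$ is positive semi-definite. Its norm is at most $1$, and $x_i^\top\mathbf w_\chi x_i=d^{1/q^*}\chi_i$. Since $\Delta(x_i)\lesssim d^{1/q^*}$, we get $T\gtrsim m$.

**Case 3: $1/p+1/q<1$.** Take $x_i=(m^{-1/r}\mathbf 1_m,e_i)$, $v=(\mathbf 1_m,\chi)$ and $\mathbf w_\chi=(2m)^{-1/p-1/q}vv^\top$. Then $\Delta(x_i)\lesssim1$ and $\langle v,x_i\rangle=m^{1/r^*}+\chi_i$. Since $2/r^*=1/p+1/q$, we have $\gamma\gtrsim m^{-1/r^*}$. Thus $T\gtrsim m^{1-1/p-1/q}$.

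**Case 4: $1/p+1/q=1$ and $1<q<2$.** Here $r=2$, and the example reflects the failure of type $2$ in the corresponding Lorentz space [Creekmore, 1981]. Let $m=2^K$. For $1\le t\le K$, let $O_t$ be the $m\times m$ orthogonal matrix whose diagonal blocks are normalized Hadamard matrices of order $2^t$. With $\sigma=2\chi-\mathbf 1_m$, put
$$x_i=\Big(\frac{K^{1/(2q^*)}}{\sqrt{Km}}\mathbf 1_{Km},\,O_1e_i,\dots,O_Ke_i\Big),\qquad v=(\mathbf 1_{Km},\,O_1\sigma,\dots,O_K\sigma).$$
The profile of $(O_1e_i,\dots,O_Ke_i)$ has at most $K+1$ nonzero entries, each at most $1$. Hence $\Delta(x_i)\lesssim K^{1/q^*}$.

For uniform $\chi$, Khintchine's inequality gives $\mathbb E\|v\|_p^p\lesssim Km$. By Markov's and Hölder's inequalities, at least half of all $\chi$ then satisfy $\|v\|_p\|v\|_q\le CKm$. For these, take $\mathbf w_\chi=vv^\top/(CKm)$. Since
$$\langle v,x_i\rangle=K^{1/(2q^*)}\sqrt{Km}+K\sigma_i,$$
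we have $\gamma^2\asymp K^{1+1/q^*}/m$. Thus $T\gtrsim K^{1/q}$.

Together with the case $q=1<p$, these cases exhaust the complement of $\mathcal R$. □

## 6 Conclusions

Over the class of convex Lipschitz losses, we determined the minimax rate for the metric learning regularizers of Lei *et al.* [2018] on every compact domain, assuming sign invariance in the group-sparse case. Their estimator attains this rate once it is retuned, while their bound can be polynomially loose in the dimension. We have not determined the exact growth in $d$ for norms that are not covered, or the group-sparse rate on domains without sign invariance.
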